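# ON SIZE-INDEPENDENT FINITE CONVERGENCE OF THE PROJECTION REFLECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the shifted projection reflection method for a product of obtuse cones. The cones are placed at the vertices of a graph of bounded degree and coupled by well-conditioned linear equations of bounded range. We assume that the shift has unit margin in each block, and that the starting point and some solution of the shifted problem have blocks of norm at most $\kappa$. For homogeneous equations on a vertex-transitive graph, we prove that all such classes of problems admit iteration bounds independent of the number of blocks if and only if the graph has subexponential growth. On $\mathbb Z^d$, when the admitted range, conditioning and $\kappa$ are large enough, the worst-case count is $\kappa^{d+2}$ up to a logarithm. For inhomogeneous equations it is of order $\kappa^4$ if $d=1$, and is unbounded if $d\ge2$.

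*2020 Mathematics Subject Classification.* 47J25, 90C25, 90C60, 93B40.

*Key words and phrases.* Convex feasibility problem, projection reflection method, obtuse cone, finite convergence, growth of graphs.

## 1. INTRODUCTION

Let $C$ be a closed convex cone and $D$ a closed convex set in a Hilbert space $H$. We are concerned with the strict feasibility problem

$$\text{find } y\in \operatorname{int}C\cap D, \tag{1.1}$$

which includes strict linear matrix inequalities (LMIs). Rami, Helmke and Moore [13] solved it in finitely many steps by alternating projections onto $D$ and a shifted cone $e+C$ (see also [12]). When $C$ is obtuse, the projection onto the cone may be replaced by a reflection [3, 5]. Matsushita and Xu [11] combined the two ideas in the iteration

$$y_n=P_D(x_n),\qquad x_{n+1}=P^\lambda_{e+C}P^\mu_D(x_n)\qquad(n=0,1,\dots), \tag{1.2}$$

where $P_X^t=(1-t)I+tP_X$, $\lambda\in[1,2]$ and $\mu\in(0,2)$. For $e\in\operatorname{int}C$ with $(e+C)\cap D\neq\emptyset$, they bounded the number of iterations needed to solve (1.1) by

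$$\frac{\operatorname{dist}(x_0,(e+C)\cap D)^2}{\mu(2-\mu)\gamma(e)^2}+1,\qquad \gamma(e)=\operatorname{dist}(e+C,\,D\cap(\operatorname{int}C)^c). \tag{1.3}$$

Suppose that the problem consists of $N$ small LMIs, one at each node of a network, and that each involves only neighbouring nodes. Errors of size $\kappa$ at all nodes contribute $\kappa^2N$ to the numerator of (1.3), whereas the guaranteed margin is that of a single node. The bound therefore grows linearly with $N$. Even a size-independent linear rate in the norm of $H$, of the kind obtained from linear regularity [1], would leave a factor $\log N$. With infinitely many nodes, $\operatorname{int}C$ is empty and (1.3) does not apply. Does the method itself slow down as the network grows?

The purpose of this paper is to answer this question. The answer depends on how fast balls grow in the network, and on whether $D$ is a linear or an affine subspace. For the classes of local, well-conditioned problems defined in Section 2, the worst-case numbers of iterations over all $N$ are as follows. The lower bounds require $\kappa$ and the locality parameter to be large enough.

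| Size of balls of radius $r$ | $D$ linear | $D$ affine |
|---|---|---|
| order $r^d$, $1\le d<2$ | $\kappa^{d+2}$, up to $\log\kappa$ | order $\kappa^{4/(2-d)}$ |
| order $r^d$, $d\ge2$ | $\kappa^{d+2}$, up to $\log\kappa$ | unbounded |
| exponential | unbounded | unbounded |

For linear $D$, subexponential growth is enough for a size-independent bound. The same argument gives finite convergence for certain infinite systems, in which the cone has empty interior.

Later work has established finite convergence for several other projection and perceptron methods [2, 4, 10]. We know of no earlier bound for (1.2) that is uniform in the number of blocks under blockwise assumptions. Closest in spirit are the local approximation algorithms for max-min linear programs in [9], where neighbourhood growth also matters, and the decay of sensitivity for graph-structured programs in [14]. Neither concerns the termination of a projection method. Our use of exponential weights follows Combes and Thomas [6] and the Davies–Gaffney method for heat kernels [7]; see also [8].

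Section 2 fixes the setting. Section 3 contains the upper bounds. Section 4 contains the examples that give the lower bounds, followed by the main theorem. Section 5 concludes.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

All Hilbert spaces are real, and $P_X$ is the metric projection onto a nonempty closed convex set $X$. We use two standard facts [5]: $\langle z-P_Xz,x-P_Xz\rangle\le0$ for $x\in X$, and $P_X^t$ is nonexpansive for $t\in[0,2]$. A closed convex cone $K$ is *obtuse* if it contains $K^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in K\}$. We fix $\lambda\in[1,2]$ and $\mu\in(0,2)$, and put $\nu=\mu(2-\mu)$.

Let $G$ be an infinite connected graph with vertex set $V$ and degrees at most $\Delta$. Its metric is $\rho$, and its closed balls are $B(i,r)$. We say that $G$ has *growth of order $d$* if there are $c_1,c_2>0$ with

$$c_1r^d\le|B(i,r)|\le c_2r^d\qquad(i\in V,\ r=1,2,\dots).$$

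It has *subexponential growth* if $r^{-1}\log\sup_i|B(i,r)|\to0$.

Let $H=\bigoplus_{i\in V}H_i$ be a Hilbert direct sum, in which zero summands are allowed. The $i$th block of $x$ is $x(i)$. Given obtuse cones $C_i\subset H_i$, we put

$$C=\{x\in H:x(i)\in C_i\text{ for all }i\},\qquad D=\{x\in H:Ax=b\}.$$

Here $A=(A_{ij})$ is a bounded operator into another Hilbert direct sum over $V$. We assume throughout that, for a fixed integer $R\geq 1$,

$$A_{ij}=0\ \text{ if }\rho(i,j)>R,\qquad I\preceq AA^*\preceq R^2I. \tag{2.1}$$

A point $y\in D$ is *strict* if $y(i)\in\operatorname{int}C_i$ for all $i$. When only finitely many $H_i$ are nonzero, the strict points are the solutions of (1.1).

For example, consider the LMIs $F_i^0+\sum_{\rho(i,j)\le1}F_{ij}(\xi_j)\succ0$, where the linear maps $F_{ij}$ are uniformly bounded. Introduce one slack matrix per node. Then $C_i$ is the product of a vector space and a semidefinite cone, so it is obtuse. Moreover $A=(-F,\ I)$ satisfies (2.1), with $R$ independent of the number of nodes.

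**Definition 2.1.** An *instance of level $\kappa\ge1$* consists of $H,C,D$ as above, with finitely many nonzero $H_i$, and points $e\in H$ and $x_0\in e+C$ such that

- (i) $C_i$ contains the closed unit ball about $e(i)$, for all $i$;
- (ii) there is $w\in(e+C)\cap D$ with $\|w(i)\|\le\kappa$ for all $i$;
- (iii) $\|x_0(i)\|\le\kappa$ for all $i$.

Let $T_{\rm aff}(\kappa)$ be the supremum, over all instances of level $\kappa$, of the first $n$ for which $y_n$ in (1.2) is strict. Let $T_{\rm lin}(\kappa)$ be the same supremum over the instances with $b=0$.

The letters $c$ and $M$ denote positive constants that may change from line to line. They depend only on $\Delta,R,\lambda,\mu$ and, when growth of order $d$ is assumed, on $d,c_1,c_2$. Under that assumption, summation by parts gives

$$\sum_je^{-\varepsilon\rho(i,j)}=(1-e^{-\varepsilon})\sum_{r\ge0}|B(i,r)|e^{-\varepsilon r}\le M\varepsilon^{-d}\qquad(0<\varepsilon\le2). \tag{2.2}$$

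Put $L=\ker A$, $Q=A^*(AA^*)^{-1}A$ and $P=I-Q$. Thus $P$ and $Q$ are the orthogonal projections onto $L$ and $L^\perp$. An *$\varepsilon$-weight* is a bounded function $\psi:V\to\mathbb R$ with $|\psi(i)-\psi(j)|\le\varepsilon\rho(i,j)$. It defines the inner product

$$\langle x,y\rangle_\psi=\sum_ie^{2\psi(i)}\langle x(i),y(i)\rangle.$$

The next lemma is a form of the Combes–Thomas estimate.

**Lemma 2.2.** *There is $\varepsilon_0\in(0,1]$, depending only on $\Delta$ and $R$, with the following property. For every $\varepsilon$-weight with $0\le\varepsilon\le\varepsilon_0$, we have $\|P\|_\psi\le 2$, $\|Q\|_\psi\le2$ and*

$$|\langle g,h\rangle_\psi|\le M\varepsilon\|g\|_\psi\|h\|_\psi\qquad(g\in L^\perp,\ h\in L). \tag{2.3}$$

*Moreover, $\|Q_{ij}\|\le2e^{-\varepsilon_0\rho(i,j)}$ for all $i,j$.*

*Proof.* Let $W$ be multiplication by $e^\psi$ on either direct sum. The blocks of $WAW^{-1}-A$ have norm at most $R(e^{\varepsilon R}-1)$. Each row and each column has at most $(\Delta+1)^R$ nonzero blocks. By the Schur test, $\|WAW^{-1}-A\|\le M\varepsilon$, and the same holds for $A^*$. Since $AA^*\succeq I$, a Neumann series shows that

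$$E=WQW^{-1}-Q\quad\text{satisfies}\quad\|E\|\le M\varepsilon\le1$$

if $\varepsilon_0$ is small. This gives the bounds on $P$ and $Q$. For $g\in L^\perp$ and $h\in L$, the symmetry of $Q$ gives

$$\langle Wg,Wh\rangle=\langle EWg,Wh\rangle-\langle Wg,EWh\rangle,$$

which proves (2.3). For the last assertion, use $\|WQW^{-1}\|\le2$ with $\psi=\varepsilon_0\min\{\rho(j,\cdot),\rho(j,i)\}$. □

## 3. FINITE CONVERGENCE INDEPENDENT OF THE NUMBER OF BLOCKS

In this section infinitely many $H_i$ may be nonzero. We assume that

$$x_0\in e+C,\qquad w\in(e+C)\cap D, \tag{3.1}$$

and that $C_i$ contains the closed ball of radius $\gamma_i>0$ about $e(i)$. Write $U=P^\lambda_{e+C}P^\mu_D$ and

$$v_n=x_n-y_n=Q(x_n-w),\quad z_n=x_n-\mu v_n,\quad p_n=P_{e+C}z_n,\quad u_n=z_n-p_n.$$

Then $x_{n+1}=z_n-\lambda u_n=p_n-(\lambda-1)u_n$. The projection onto $e+C$ acts blockwise, and $-u_n(i)\in C_i^*\subset C_i$. Hence $x_n\in e+C$ for all $n$, as in [11, Lemma 2.1]. It follows that

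$$\|u_n(i)\|\le\|z_n(i)-x_n(i)\|=\mu\|v_n(i)\|. \tag{3.2}$$

Since $y_n=(x_n-e)+(e-v_n)$, it also follows that

$$y_n\text{ is strict whenever }\|v_n(i)\|<\gamma_i\text{ for all }i. \tag{3.3}$$

We begin with a weighted version of the descent inequality behind (1.3). The weight causes only a quadratic loss.

**Lemma 3.1.** *Let $\psi$ be an $\varepsilon$-weight with $\varepsilon\le\varepsilon_0$. For all $x,x'\in H$,*

$$\|Ux-Ux'\|_\psi^2\le(1+M\varepsilon^2)\|x-x'\|_\psi^2-\frac\nu2\|Q(x-x')\|_\psi^2. \tag{3.4}$$

*If $\varepsilon^2(n+1)\le1$, then*

$$\sum_{k=0}^n\|Q(U^kx-U^kx')\|_\psi^2\le M\|x-x'\|_\psi^2. \tag{3.5}$$

*Proof.* The map $P^\lambda_{e+C}$ is nonexpansive in each block, and hence in $\|\cdot\|_\psi$. With $h=x-x'$, the left side of (3.4) is therefore at most

$$\|h-\mu Qh\|_\psi^2=\|h\|_\psi^2-\nu\|Qh\|_\psi^2-2\mu\langle Ph,Qh\rangle_\psi.$$

By Lemma 2.2, the last term is at most

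$$M\varepsilon\|h\|_\psi\|Qh\|_\psi\le\frac\nu2\|Qh\|_\psi^2+M\varepsilon^2\|h\|_\psi^2.$$

This proves (3.4). Apply it along the two orbits and sum. Since $(1+M\varepsilon^2)^{n+1}\le \exp M$, we obtain (3.5). □

A summed estimate gives each block a time at which its residual is small. In (3.3) we need the same time for all blocks, and the following lemma provides it.

**Lemma 3.2.** *Let $\psi$ be an $\varepsilon$-weight with $\varepsilon\le\varepsilon_0$ and $\varepsilon^2(n+1)\le1$. Then*

$$\|v_n\|_\psi\le M\|v_j\|_\psi\quad(0\le j\le n),\qquad\|v_n\|_\psi^2\le\frac{M}{n+1}\|x_0-w\|_\psi^2. \tag{3.6}$$

*In particular, these inequalities hold for all $n$ in the norm of $H$.*

*Proof.* All norms and inner products in this proof are weighted. By restarting at $x_j$, it suffices to prove the first inequality for $j=0$. Put

$$l=\lambda-1,\quad m=\mu-1,\quad f_k=\|v_k\|^2,\quad\delta_k=v_{k+1}-v_k,\quad a_k=\lambda Pu_k.$$

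By (3.2), $\|x_1-x_0\|\le M\|v_0\|$. So (3.5), applied to $x_1$ and $x_0$, gives

$$\sum_{k=0}^n\|\delta_k\|^2\le Mf_0. \tag{3.7}$$

Applying $Q$ to $x_{k+1}-x_k=-\mu v_k-\lambda u_k$, we get $\lambda Qu_k=-\mu v_k-\delta_k$. We also have $p_k-p_{k+1}=u_{k+1}+lu_k+\mu v_{k+1}$. Consequently

$$\lambda u_{k+1}=a_{k+1}-g_k,\qquad\lambda(p_k-p_{k+1})=s_k-h_k,$$

where

$$s_k=a_{k+1}+la_k\in L,\quad g_k=\mu v_{k+1}+\delta_{k+1}\in L^\perp,\quad h_k=\delta_{k+1}-lm\,\delta_k\in L^\perp.$$

The projection inequality $\langle u_{k+1},p_k-p_{k+1}\rangle\le0$ holds in each block, and hence in the weighted inner product. Thus

$$\langle a_{k+1},s_k\rangle+\langle g_k,h_k\rangle\le\langle g_k,s_k\rangle+\langle a_{k+1},h_k\rangle. \tag{3.8}$$

We estimate the four terms. Since $0\le l\le1$,

$$2\langle a_{k+1},s_k\rangle\ge\|a_{k+1}\|^2-\|a_k\|^2+\|s_k\|^2.$$

The identities

$$2\langle v_{k+1},\delta_{k+1}\rangle=f_{k+2}-f_{k+1}-\|\delta_{k+1}\|^2,\qquad 2\langle v_{k+1},\delta_k\rangle=f_{k+1}-f_k+\|\delta_k\|^2$$

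give

$$2\langle g_k,h_k\rangle\ge\mu(f_{k+2}-lmf_{k+1})-\mu(f_{k+1}-lmf_k)-M(\|\delta_k\|^2+\|\delta_{k+1}\|^2).$$

By (3.2) and Lemma 2.2, both $a_{k+1}$ and $g_k=-\lambda Qu_{k+1}$ have norm at most $M\|v_{k+1}\|$. Hence (2.3) gives

$$2\langle g_k,s_k\rangle+2\langle a_{k+1},h_k\rangle\le\|s_k\|^2+\|h_k\|^2+M\varepsilon^2f_{k+1}.$$

Put $\Phi_k=\|a_k\|^2+\mu(f_{k+1}-lmf_k)$. Substituting these estimates into (3.8), we obtain

$$\Phi_{k+1}\le\Phi_k+M\left(\varepsilon^2f_{k+1}+\|\delta_k\|^2+\|\delta_{k+1}\|^2\right).$$

Since $\Phi_0\le Mf_0$, summation and (3.7) yield

$$f_{k+1}\le|m|f_k+Mf_0+M\varepsilon^2\sum_{j=0}^kf_j\qquad(0\le k<n).$$

Here $|m|<1$, and the last two terms are nondecreasing in $k$. Iterating this inequality therefore removes the term $|m|f_k$ at the cost of a larger $M$. The discrete Gronwall inequality now gives $f_n\le M(1+M\varepsilon^2)^nf_0\le Mf_0$.

Finally, the first inequality in (3.6), together with (3.5) for $x_0$ and $w$, gives

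$$(n+1)f_n\le M\sum_{j=0}^nf_j\le M\|x_0-w\|^2.\qquad\square$$

We obtain a local form of (1.3). Up to exponentially decaying weights, the residual at a node depends only on the initial error within distance of order $\sqrt n$.

**Theorem 3.3.** *Assume (2.1) and (3.1). For all $i\in V$ and $n\ge0$,*

$$\|x_n(i)-y_n(i)\|^2\le\frac M{n+1}\sum_j\|x_0(j)-w(j)\|^2\exp\left(-\frac{2\varepsilon_0\rho(i,j)}{\sqrt{n+1}}\right).$$

*Proof.* Apply (3.6) with $\varepsilon=\varepsilon_0/\sqrt{n+1}$ and $\psi=-\varepsilon\min\{\rho(i,\cdot),r\}$. Then let $r\to\infty$, using dominated convergence. □

We turn to homogeneous equations. Let $\kappa\ge1$, and let $\omega\ge1$ be a nondecreasing function. We assume that

$$b=0,\qquad\|w(i)\|\le\kappa\gamma_i,\qquad\|x_0(i)\|\le\kappa\gamma_i,\qquad\gamma_j\le\omega(\rho(i,j))\gamma_i \tag{3.9}$$

for all $i,j$, and that

$$\Sigma(\varepsilon):=\sup_i\sum_j\omega(\rho(i,j))^2e^{-\varepsilon\rho(i,j)}<\infty\qquad\text{for all }\varepsilon>0. \tag{3.10}$$

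Condition (3.10) holds if $G$ and $\omega$ both grow subexponentially. Put

$$\alpha=\frac{\varepsilon_0}{8\kappa\Sigma(\varepsilon_0/2)},\qquad K=4\kappa\,\Sigma(\alpha)^{1/2}.$$

**Lemma 3.4.** *Assume (3.9) and (3.10). For every $x\in e+C$ there is $x'\in(e+C)\cap D$ such that $\|x-x'\|_\psi\le K\|Qx\|_\psi$ for every $(\alpha/2)$-weight $\psi$.*

*Proof.* We correct $x$ by a slowly varying multiple of $w$. Let $v=Qx$ and

$$t_i=\Big(\sum_j\gamma_j^{-2}\|v(j)\|^2e^{-2\alpha\rho(i,j)}\Big)^{1/2}.$$

Interchanging the sums gives

$$\sum_ie^{2\psi(i)}\gamma_i^2t_i^2\le\Sigma(\alpha)\|v\|_\psi^2. \tag{3.11}$$

In particular, the $t_i$ are finite and $tw=(t_iw(i))_i$ belongs to $H$. The definition also shows that

$$\|v(i)\|\le t_i\gamma_i,\qquad|t_j-t_i|\le(e^{\alpha\rho(i,j)}-1)t_i\le\frac{2\alpha}{\varepsilon_0}e^{\varepsilon_0\rho(i,j)/2}t_i,$$

where the last step uses convexity and $\alpha\le\varepsilon_0/2$. Since $Qw=0$, Lemma 2.2 and (3.9) give

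$$\|Q(tw)(i)\|=\Big\|\sum_j(t_j-t_i)Q_{ij}w(j)\Big\|\le\frac{4\kappa\alpha}{\varepsilon_0}\Sigma(\varepsilon_0/2)\,t_i\gamma_i=\frac{t_i\gamma_i}2.$$

Put $x'=P(x+2tw)\in D$. Then $x'-x=2tw-v-2Q(tw)$, so $(x'-x)(i)$ lies within distance $2t_i\gamma_i$ of $2t_iw(i)$. The cone $C_i$ contains the ball of radius $\gamma_i$ about $w(i)$, because $w\in e+C$. Hence $x'-x\in C$ and $x'\in e+C$. Finally, $\|(x'-x)(i)\|\le4\kappa t_i\gamma_i$, and (3.11) completes the proof. □

**Theorem 3.5.** *Assume (2.1), (3.1), (3.9) and (3.10). Let $\varepsilon=\min\{\alpha/2,c/K\}$, where $c>0$ is a sufficiently small constant. Then $y_n$ is strict for every*

$$n>\frac{4K^2}{\mu(2-\mu)}\log\left(16\kappa^2\Sigma(2\varepsilon)\right). \tag{3.12}$$

*Proof.* Let $\psi$ be an $\varepsilon$-weight, and let $E_n$ be the squared $\psi$-distance from $x_n$ to $(e+C)\cap D$. Every point of this set is fixed by $U$. By (3.4) and Lemma 3.4,

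$$E_{n+1}\le\Big(1+M\varepsilon^2-\frac\nu{2K^2}\Big)E_n\le\Big(1-\frac\nu{4K^2}\Big)E_n,$$

provided that $Mc^2\le\nu/4$. Since $\|Q\|_\psi\le2$, we get

$$\|v_n\|_\psi^2\le4E_n\le4e^{-\nu n/(4K^2)}\|x_0-w\|_\psi^2.$$

Take $\psi=-\varepsilon\min\{\rho(i,\cdot),r\}$ and let $r\to\infty$. By (3.9),

$$\|v_n(i)\|^2\le16\kappa^2\Sigma(2\varepsilon)e^{-\nu n/(4K^2)}\gamma_i^2.$$

The conclusion follows from (3.3). □

**Example 3.6.** Let $C$ be the positive cone of $\ell^2(\mathbb Z^d)$, which has empty interior, and let $e(i)=(1+\rho(0,i))^{-d}$. Suppose that $A$ satisfies (2.1) and that $D=\ker A$ contains some $w$ with $e\le w\le\kappa e$. Theorem 3.5 applies with $x_0=e$, $\gamma_i=e(i)$ and $\omega(r)=(1+r)^d$. Thus all the infinitely many coordinates of $y_n$ are positive after finitely many iterations.

## 4. SHARPNESS OF THE ITERATION BOUNDS

Instances of level $\kappa$ on disjoint sets of vertices can be combined into one instance of level $\kappa$, and (1.2) acts on the parts separately. The graph $G$ contains disjoint balls of any prescribed radii. To prove that a worst-case count exceeds $n_1$, it is therefore enough to construct, for each $n\le n_1$, an instance about an arbitrary vertex $o$ for which $y_n$ is not strict.

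We use a breadth-first spanning tree of $B(o,r)$, rooted at $o$. We write $N=|B(o,r)|$, and $i'$ for the parent of $i\neq o$. The first two constructions use operators of the form

$$(F\xi)_o=\theta\xi_o,\qquad(F\xi)_i=\xi_i-\theta_i\xi_{i'}\quad(i\ne o),\qquad0\le\theta,\theta_i\le1. \tag{4.1}$$

These satisfy $\|F\|\le1+\sqrt\Delta$. Consider the equations $\zeta=F\xi$, or the pair $\zeta^+=F\xi$ and $\zeta^-=-F\xi$. In both cases $I\preceq AA^*\preceq(1+2\|F\|^2)I$, so (2.1) holds when $R\ge\Delta+2$.

In the first construction, one weak constraint has to move a whole ball.

**Proposition 4.1.** *Let $G$ have growth of order $d$, and let $R\ge\Delta+2$. For all large $\kappa$ and every $o$, there is an instance of level $\kappa$ on $B(o,\lfloor\kappa/3\rfloor)$, with $b=0$, such that $y_n$ is not strict for any $n\le c\kappa^{d+2}$.*

*Proof.* Let $r=\lfloor\kappa/3\rfloor$. On $B(o,r)$ take $H_i=\mathbb R^2$, $C_i=\mathbb R\times\mathbb R_+$ and $e(i)=(0,1)$. Let $D=\{(\xi,F\xi)\}$, with $\theta=1/r$ and $\theta_i=1$ in (4.1). The points

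$$w(i)=(\rho(o,i)+r,\ 1),\qquad x_0(i)=(\rho(o,i)-r,\ 1)$$

satisfy Definition 2.1.

Changing the second coordinate of $x_0(o)$ to $-1$ gives a point of $D$. Hence $\|v_0\|\le2$, and Lemma 3.2 gives $\|v_k\|\le M$ for all $k$. Since $P^\lambda_{e+C}$ fixes $x_0$,

$$\|x_{k+1}-x_0\|^2\le\|x_k-x_0\|^2-2\mu\langle v_k-v_0,v_k\rangle+\mu^2\|v_k\|^2\le\|x_k-x_0\|^2+M.$$

Therefore $\|y_n-x_0\|^2\le M(n+1)$.

Suppose that $y_n=(\xi,\zeta)$ is strict. Then $\xi_o=r\zeta_o>0$. Since $x_n\in e+C$, we also have $\zeta_j\ge1-\|v_n(j)\|$ for all $j$. Summing along the path from $o$ to $i$ gives

$$\xi_i\ge\rho(o,i)-\sqrt r\,\|v_n\|\ge\rho(o,i)-r/2$$

for large $r$. Hence $\|y_n-x_0\|^2\ge Nr^2/4\ge c\kappa^{d+2}$. Comparing the two estimates proves the proposition. □

In the second construction, the iteration collects the initial error of a ball of radius about $\sqrt n$ at its centre.

**Proposition 4.2.** *Let $G$ have growth of order $d$, and let $R\ge\Delta+2$. There are constants $n_0$ and $M_0$ with the following property. If $n\ge n_0$, $\kappa\ge4$ and $\kappa^2n^{d/2-1}\ge M_0$, then for every $o$ there is an instance of level $\kappa$, supported in $B(o,\sqrt n)$, for which $y_n$ is not strict.*

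*Proof.* Let $\eta\in(0,1)$ be a small constant, to be fixed below. Put $n_0=\lceil\eta^{-2}\rceil$, $r=\lfloor\eta\sqrt n\rfloor$ and $\theta=\eta/\sqrt n$. Let $\mathcal T_i$ be the subtree with root $i$, and define

$$g_o=\sqrt{2N},\qquad g_i=\sqrt{1+|\mathcal T_i|/r}\quad(i\ne o).$$

For $i\neq o$ we have $1\le g_i\le g_{i'}$. Also $\mathcal T_i$ has at most $r$ levels, so

$$\sum_{j\in\mathcal T_i}g_j^2\le2|\mathcal T_i|\le2rg_i^2.$$

In particular, $\|g\|^2\le4N$. Take $\theta_i=g_i/g_{i'}$ in (4.1). For any $\xi$, put $\varphi_i=\xi_i/g_i$, so that $(F\xi)_i=g_i(\varphi_i-\varphi_{i'})$ for $i\ne o$. The Cauchy–Schwarz inequality along paths gives

$$\|\xi-\varphi_og\|^2\le r\sum_{i\ne o}(\varphi_i-\varphi_{i'})^2\sum_{j\in\mathcal T_i}g_j^2\le2r^2\|F\xi\|^2. \tag{4.2}$$

On $B(o,r)$ take $H_i=\mathbb R^3$, $C_i=\mathbb R^3_+$ and $e(i)=w(i)=(1,1,1)$. With $\sigma=\kappa/2$, let

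$$L=\{(\xi,F\xi,-F\xi)\},\qquad D=e+L,\qquad x_0(i)=(1+\sigma,1,1).$$

This is an instance of level $\kappa$, and Lemma 3.2 gives

$$\|v_k\|\le M\sigma\sqrt{N/(k+1)}. \tag{4.3}$$

The only negative coordinate of $\hat g=(g,Fg,-Fg)\in L$ equals $-\theta g_o$. Since $u_k\le0$ and $v_k\perp\hat g$,

$$\langle x_{k+1}-x_k,\hat g\rangle=-\lambda\langle u_k,\hat g\rangle\ge-\lambda\theta g_o\|u_k\|.$$

We have $\langle x_0-e,\hat g\rangle\ge\sigma N$. Summing over $k<n$ and using (3.2) and (4.3), we get

$$\langle y_n-e,\hat g\rangle=\langle x_n-e,\hat g\rangle\ge\sigma N(1-M\eta). \tag{4.4}$$

Now write $y_n-e=(\xi,F\xi,-F\xi)$. The negative part of this vector has norm at least $\|F\xi\|$. Since $x_n\ge e$, it follows that $\|F\xi\|\le\|v_n\|$. By (4.2) and (4.3),

$$\langle y_n-e,\hat g\rangle\le\varphi_o\|g\|^2+(\sqrt2\,r+2)\|F\xi\|\,\|g\|\le\varphi_o\|g\|^2+M\eta\sigma N.$$

The constants $M$ here do not depend on $\eta$. If $\eta$ is small enough, comparison with (4.4) gives $\varphi_o\ge\sigma/8$. The third coordinate of $y_n(o)$ is then

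$$1-\theta g_o\varphi_o\le1-c\kappa\sqrt{N/n}\le1-c\kappa\,n^{d/4-1/2}.$$

This is negative if $M_0$ is large enough. □

In the third construction, a front moves inwards through a tree. It loses a fixed factor at each step, and the branching makes up for the loss.

**Proposition 4.3.** *Suppose that $|B(i,r)|\ge q^r$ for all $i$ and all integers $r\geq 0$, where $q>1$. Then $T_{\rm lin}(3)=\infty$ for all sufficiently large $R$.*

*Proof.* Put $\tau=\lambda\mu/\sqrt{48}<1$ and $\Lambda=\max\{48/\tau^2,\Delta\}$. Let $R$ satisfy $q^R\ge(R+1)\Lambda$. Fix $n\geq 0$ and $o$, and put $h=n+1$.

Some sphere about $o$, of radius $t\le hR$, has at least $q^{hR}/(hR+1)\ge\Lambda^h$ vertices. It has at most $\Delta^t$ vertices, so $t\ge h$. In a breadth-first tree, keep this sphere and its ancestors at the distances $\lfloor kt/h\rfloor$ from $o$, for $0\le k<h$. These vertices form a tree with levels $0,\dots,h$, all of whose leaves are on level $h$. Each parent is within distance $R$ of its children. Let $N_i$ be the number of leaves in the subtree with root $i$, so that $N_o\ge\Lambda^h$.

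On this tree take $H_i=\mathbb R^3$, $C_i=\mathbb R^3_+$ and $e(i)=w(i)=(1,1,1)$. Put

$$\mathbf a=(1,0,-1)/2,\qquad\mathbf b=(1,-2,1)/\sqrt{12}.$$

For each vertex $i$ that is not a leaf, let $\phi_i\in H$ equal $\mathbf a$ at $i$, equal $\sqrt{N_j/N_i}\,\mathbf b$ at each child $j$ of $i$, and vanish elsewhere. The $\phi_i$ are orthonormal and orthogonal to $e$. Taking them as the rows of $A$, with $b=0$, we obtain (2.1) and $w\in D$. Let $x_0(i)=(2,1,1)$ at the leaves, and $x_0(i)=e(i)$ elsewhere. This is an instance of level $3$.

Put $s_k=\tau^k/\sqrt{12}$. We claim that, for $0\le k\le h$, the vector $x_k-e$ vanishes on all levels numbered less than $h-k$, and that

$$\langle x_k(i)-e(i),\mathbf b\rangle=s_k\sqrt{N_i}\qquad\text{on level }h-k.$$

This holds for $k=0$. Suppose that it holds for some $k<h$. Then $\langle x_k,\phi_i\rangle$ equals $s_k\sqrt{N_i}$ on level $h-k-1$, and vanishes on the levels closer to the root. Since $v_k=\sum_i\langle x_k,\phi_i\rangle\phi_i$, the vector $v_k$ also vanishes on those closer levels, and so does $x_{k+1}-e$. On level $h-k-1$,

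$$v_k(i)=s_k\sqrt{N_i}\,\mathbf a,\qquad x_{k+1}(i)-e(i)=\frac\mu2s_k\sqrt{N_i}\,(\lambda-1,0,1).$$

The inner product of the last vector with $\mathbf b$ is $s_{k+1}\sqrt{N_i}$. This proves the claim.

For $k=n$, the formula for $v_k$ shows that the first coordinate of $y_n(o)$ is

$$1-\tau^n\sqrt{N_o/48}\le0.$$

So $y_n$ is not strict. Since $n$ and $o$ were arbitrary, $T_{\rm lin}(3)=\infty$. □

Combining the upper and lower bounds, we arrive at the main result.

**Theorem 4.4.** *Let $\lambda\in[1,2]$ and $\mu\in(0,2)$, and let $T_{\rm lin}$ and $T_{\rm aff}$ be as in Definition 2.1.*

(i) *Suppose that $G$ has growth of order $d$ and that $R\ge\Delta+2$. For all sufficiently large $\kappa$,*

$$c\kappa^{d+2}\le T_{\rm lin}(\kappa)\le M\kappa^{d+2}\log\kappa.$$

(ii) *Under the same assumptions, for all sufficiently large $\kappa$,*

$$c\kappa^{4/(2-d)}\le T_{\rm aff}(\kappa)\le M\kappa^{4/(2-d)}\quad\text{if }d<2,\qquad T_{\rm aff}(\kappa)=\infty\quad\text{if }d\ge2.$$

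(iii) *If $G$ has subexponential growth, then $T_{\rm lin}(\kappa)<\infty$ for all $R$ and $\kappa$. If $G$ is vertex-transitive, the converse also holds.*

*In each upper bound, all later $y_n$ are strict as well.*

*Proof.* (i) Apply Theorem 3.5 with $\gamma_i=1$ and $\omega=1$. By (2.2), $\alpha$ is of order $1/\kappa$ and $K^2\le M\kappa^{d+2}$. Again by (2.2), $\Sigma(2\varepsilon)$ is bounded by a fixed power of $\kappa$. Thus (3.12) gives the upper bound. Proposition 4.1 gives the lower bound.

(ii) Theorem 3.3 and (2.2) give

$$\|v_n(i)\|^2\le M\kappa^2(n+1)^{d/2-1}.$$

For $d<2$, the upper bound follows from (3.3). For the lower bounds, use Proposition 4.1 for $n<n_0$ and Proposition 4.2 for $n\ge n_0$, and combine the instances on disjoint balls. If $d<2$, the condition $\kappa^2n^{d/2-1}\ge M_0$ holds for $1\le n\le c\kappa^{4/(2-d)}$. If $d\ge2$ and $\kappa^2\ge M_0$, it holds for every $n\ge1$.

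(iii) The first assertion follows from Theorem 3.5 with $\gamma_i=1$ and $\omega=1$. If $G$ is vertex-transitive, then $\beta(r)=|B(i,r)|$ does not depend on $i$, and $\beta(r+s)\le\beta(r)\beta(s)$. By Fekete's lemma, $q=\lim_r\beta(r)^{1/r}$ exists and $\beta(r)\ge q^r$ for all $r$. If the growth is not subexponential, then $q>1$ and Proposition 4.3 applies. □

## 5. CONCLUSION

For the local, well-conditioned problems of Definition 2.1, the factor $N$ that comes from (1.3) can be removed in two cases: homogeneous systems on graphs of subexponential growth, and inhomogeneous systems on graphs with growth of order less than two. Both thresholds are sharp in the sense of Theorem 4.4, for every $\lambda\in[1,2]$ and $\mu\in(0,2)$.

Two questions remain open. We do not know whether the logarithm in Theorem 4.4(i) is needed. Also, in Proposition 4.2 the set $D$ meets $e+C$ only on its boundary, as the assumptions of [11] allow. We do not know whether a uniform margin for the shifted problem would restore a size-independent bound for inhomogeneous systems when $d\ge2$.
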